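# Near-best approximation of individual functions by spherical neural networks with zonal functions of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ approximation on the sphere $\mathbb S^d$ by zonal function networks with unrestricted centres and output weights. The activation function is of finite order: its Fourier–Legendre coefficients may have any signs, but their moduli decay regularly between two powers. For every function in the closed span of the neurons and every $n$, we determine the least error of an $n$-neuron network, up to constant factors in the error and in $n$, by an explicit formula on a dyadic forest. The formula leads to an algorithm for the weights. For a spherical polynomial of degree $N$, it finds $O(n/\varepsilon)$ neurons whose error is at most $1+\varepsilon$ times the least error with $n$ neurons. For fixed dimension and activation function, and given tables independent of the target, the number of exact arithmetic operations is polynomial in $n$, $N$ and $1/\varepsilon$. The algorithm also applies to the ReLU function and its integer powers.

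2020 *Mathematics subject classification*: 41A25, 41A30, 41A46, 65D15.

*Keywords and phrases*: neural networks, zonal function, free centres, near-best approximation, algorithm.

## 1. Introduction

A spherical neural network with one hidden layer and a zonal activation function has the form

$$
\mathcal N(x)=\sum_{i=1}^n c_i\,\phi(\omega_i\cdot x),\qquad x\in\mathbb S^d, \tag{1.1}
$$

with centres $\omega_i\in\mathbb S^d$ and output weights $c_i\in\mathbb R$. Write $\Phi_{\phi,n}$ for the set of these networks, and

$$
\sigma_n(f)=\inf_{\mathcal N\in\Phi_{\phi,n}}\|f-\mathcal N\|_2 .
$$

For a given $f$, one wants to know the size of $\sigma_n(f)$ and to find a network that nearly attains it. The minimization is not convex. Along a minimizing sequence, centres may collide and weights may become unbounded.

Mhaskar et al. [16] constructed networks (1.1) from quadrature formulas when the Fourier–Legendre coefficients of $\phi$ do not vanish. Chen and Cao [5] gave a related construction and a lower bound over a class of functions. They left algorithms for the weights as a problem for further study. For prescribed centres there are inverse theorems [13, 15] and lower bounds for individual functions [14], which depend on the separation of the centres. For free centres, DeVore and Ron [7] proved upper bounds in $\mathbb R^d$ in terms of smoothness norms, and the univariate spline theory includes converse theorems [17].

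Such results describe rates over smoothness classes. They do not determine $\sigma_n(f)$ for a given $f$ and $n$. The same distinction arises for algorithms. The orthogonal greedy algorithm has optimal rates on classes with bounded total weight [2, 18], while its comparison with the best $n$-term error in [19] requires a restricted isometry property, which nearby neurons violate. Exact fitting of a ReLU network to finite data is NP-hard already in dimension two [10].

Here we treat both questions for activation functions of finite order, as defined in (2.2). First, we arrange the output weights of a sequence of linear grid networks on a forest and define from them a quantity $\rho_n(f)$. For every $f$ in the closed span of the neurons and every $n$,

$$
\sigma_{Cn}(f)\le C\rho_n(f),\qquad \rho_{Cn}(f)\le C\sigma_n(f),
$$

where $C$ depends only on $d$ and $\phi$ (Theorem 3.2). Under a further condition, which holds for $\phi(t)=|t|$, one may replace $\rho_n(f)^2$ by the weight left after the heaviest branch of the forest has been removed $n$ times.

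Second, from the Fourier–Laplace coefficients of $f$ up to degree $N$, we compute a network with at most $Cn/\varepsilon$ neurons such that

$$
\|f-\mathcal N\|_2\le(1+\varepsilon)\sigma_n(f)+3E_N(f)
$$

(Theorem 4.2). Here $E_N(f)$ is the error of best $L^2$ approximation by polynomials of degree $N$, and the number of neurons does not depend on $N$. For fixed $d$ and $\phi$, the work is polynomial in the exact arithmetic model described in Section 4. We know of no earlier result of either kind for $d\ge2$.

Several ideas come from elsewhere. The notion of near-best approximation is that of Binev and DeVore [3]. Indyk and Price [12] reduced sparse approximation of positive measures in the earth mover's distance to a problem on trees. We use interpolating wavelets [6, 8], local moments as in the fast multipole method [11], and the counting principle behind well-separated pairs [4]. The gluing of local polynomials in Theorem 3.1 is in the spirit of Whitney extension for Sobolev spaces [9]. The last step of Theorem 4.2 is the greedy estimate of [2].

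## 2. Preliminaries

Let $d\ge2$, and let $\mu$ be the surface measure on $\mathbb S^d$ with total mass one. Denote by $H_l$ the spherical harmonics of degree $l$, and put $\Pi_N=\bigoplus_{l\le N}H_l$. We assume that $\phi_\omega(x)=\phi(\omega\cdot x)$ belongs to $L^2(\mathbb S^d)$. The Funk–Hecke formula defines $\hat\phi(l)$ by

$$
\int_{\mathbb S^d}\phi(\omega\cdot x)Y(x)\,d\mu(x)=\hat\phi(l)Y(\omega),\qquad Y\in H_l. \tag{2.1}
$$

Let $\mathbb I=\{l\mid\hat\phi(l)\ne0\}$. We say that $\phi$ has *finite order* if $\mathbb I$ consists of all, all even, or all odd nonnegative integers, and there are $A\ge1$ and $d/2<\beta_1\le\beta_2$ such that

$$
A^{-1}\Big(\frac{l+1}{l'+1}\Big)^{\beta_2}\le\Big|\frac{\hat\phi(l')}{\hat\phi(l)}\Big|\le A\Big(\frac{l+1}{l'+1}\Big)^{\beta_1},\qquad l\le l',\quad l,l'\in\mathbb I. \tag{2.2}
$$

Put $\gamma_i=\beta_i-d/2$. We call $\phi$ *nonresonant* if, in addition, $[\gamma_1,\gamma_2]$ contains no integer. The closed span of the neurons is $L^2_{\mathbb I}$, the closure of $\bigoplus_{l\in\mathbb I}H_l$.

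Every $\phi$ with $|\hat\phi(l)|\asymp(l+1)^{-\beta}$, $\beta>d/2$, has finite order. This covers the reproducing kernels of Sobolev spaces. For an integer $k\ge0$, the function $t^k\operatorname{sgn}t$ has finite order with $\gamma_1=\gamma_2=k+1/2$ (see [1, Appendix D] and [14]), so it is nonresonant.

From now on $\phi$ has finite order, unless stated otherwise. Positive constants $C,c$ depend only on $d$ and $\phi$ and may change from line to line. In a count such as $Cn$, the constant is an integer. On $\mathbb R^d$, $|y|$ is the maximum norm.

Fix an integer $R>\beta_2$. Let $l_j$ be the least element of $\mathbb I$ with $l_j\ge2^j$, and set $W_j=1/|\hat\phi(l_j)|$ and $w_j=2^{jd/2}/W_j$. For $i\ge j\ge0$,

$$
c2^{\beta_1(i-j)}\le\frac{W_i}{W_j}\le C2^{\beta_2(i-j)},\qquad
c2^{-\gamma_2(i-j)}\le\frac{w_i}{w_j}\le C2^{-\gamma_1(i-j)}. \tag{2.3}
$$

Let $\Delta_j$ be the orthogonal projection onto the degrees $2^j\le1+l<2^{j+1}$ on $\mathbb S^d$, or onto the frequencies $2^j\le1+|\xi|<2^{j+1}$ on $\mathbb R^d$. In both settings, define a Hilbert space $\mathcal H$ by

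$$
\|g\|_{\mathcal H}^2=\sum_{j\ge0}W_j^2\|\Delta_jg\|_2^2 .
$$

Its dual is $\mathcal H^*$, with norm $\|\cdot\|_*$. Since $\beta_1>d/2$, functions in $\mathcal H$ are continuous and point masses belong to $\mathcal H^*$.

Multiplication of the component of degree $l$ by $\hat\phi(l)$ defines a bounded operator $K:\mathcal H^*(\mathbb S^d)\to L^2_{\mathbb I}$, with $K\delta_\omega=\phi_\omega$. Division by $\hat\phi(l)$ defines a bounded right inverse $D$. According to the choice of $\mathbb I$, $D\phi_\omega$ equals $\delta_\omega$ or $(\delta_\omega\pm\delta_{-\omega})/2$.

Let $U\subset\mathbb R^d$ be the union of two disjoint open balls. Let $\kappa:U\to\mathbb S^d$ restrict on these balls to diffeomorphisms $\kappa_1,\kappa_2$ onto open caps that cover the sphere. Take a smooth partition of unity $\chi_1,\chi_2$ subordinate to the caps, and $\zeta\in C_c^\infty(U)$ equal to one on both sets $\kappa_i^{-1}(\operatorname{supp}\chi_i)$. Define

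$$
\langle\mathcal Af,g\rangle=\Big\langle Df,\sum_{i=1}^2\chi_i\cdot(g\circ\kappa_i^{-1})\Big\rangle,
\qquad
\mathcal Bv=Ku,\ \text{ where }\ \langle u,g\rangle=\langle v,\zeta\cdot(g\circ\kappa)\rangle .
$$

These operators have the following properties. Their boundedness is checked in the Appendix, and the rest follows from the definitions.

- **(A)** $\mathcal A:L^2_{\mathbb I}\to\mathcal H^*(\mathbb R^d)$ and $\mathcal B:\mathcal H^*(\mathbb R^d)\to L^2_{\mathbb I}$ are bounded, $\mathcal B\mathcal Af=f$, and $\mathcal Af$ is supported in $U$.
- **(B)** If $\mathcal N\in\Phi_{\phi,n}$, then $\mathcal A\mathcal N$ is a signed measure consisting of at most $4n$ atoms.
- **(C)** For finite $Z\subset\mathbb R^d$, $\mathcal B$ maps measures on $Z$ into $X(Z)=\operatorname{span}\{\phi_{\kappa(z)}\mid z\in Z\cap U\}$.

Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree less than $R$. A tensor product of Deslauriers–Dubuc functions of sufficiently high order [6, 8] gives a compactly supported $\theta\in C^R(\mathbb R^d)$ such that $\theta(k)=\delta_{k,0}$ for $k\in\mathbb Z^d$, and

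$$
\theta(y)=\sum_k\theta(k/2)\theta(2y-k),\qquad \sum_kP(k)\theta(y-k)=P(y)\quad(P\in\mathcal P).
$$

Fix an integer $s\ge R$ with $\operatorname{supp}\theta\subset[1-s,s-1]^d$.

A *cube of level* $j\ge0$ is a set $Q=2^{-j}(k+[1-s,s)^d)$ with $k\in\mathbb Z^d$. We write $Q\in\mathcal D_j$ and put

$$
y_Q=2^{-j}k,\quad \theta_Q(y)=\theta(2^jy-k),\quad w_Q=w_j,\quad
Z_Q=\{z\in2^{-j}\mathbb Z^d\mid |z-y_Q|\le5s2^{-j}\}.
$$

We call $y_Q$ the *node* and $Z_Q$ the *block* of $Q$. Note that $\operatorname{supp}\theta_Q\subset Q$, and that a polynomial in $\mathcal P$ is determined by its values on any block.

Bisecting $Q$ gives $2^d$ cubes of level $j+1$, with indices $k_i'\in\{2k_i+1-s,\,2k_i+s\}$. These are the *children* of $Q$. By parity, each cube of positive level has exactly one parent, so the cubes form a forest. A *branch* is a path that starts at level zero and passes from parent to child. The cubes containing a given point form $(2s-1)^d$ infinite branches.

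Let $V_j$ consist of the sums $\sum_{Q\in\mathcal D_j}c_Q\theta_Q$ with $(c_Q)\in\ell^2$, so that $V_j\subset V_{j+1}$. Set

$$
I_jg=\sum_{Q\in\mathcal D_j}g(y_Q)\theta_Q,\qquad
[g]_j^2=\sum_{Q\in\mathcal D_j}g(y_Q)^2,\qquad
o_Q(g)=\min_{P\in\mathcal P}\max_{Z_Q}|g-P|,
$$

and $I_{-1}=0$. The next lemma is of a standard kind and is proved in the Appendix.

**Lemma 2.1.** *For $G_j\in V_j$ and $g\in\mathcal H(\mathbb R^d)$,*

$$
\Big\|\sum_jG_j\Big\|_{\mathcal H}^2\le C\sum_jw_j^{-2}[G_j]_j^2, \tag{2.4}
$$

$$
\sum_Qw_Q^{-2}o_Q(g)^2+\sum_jw_j^{-2}[I_jg-I_{j-1}g]_j^2\le C\|g\|_{\mathcal H}^2 . \tag{2.5}
$$

*Moreover, $I_jg\to g$ in $\mathcal H$.*

For $v\in\mathcal H^*(\mathbb R^d)$ and $Q\in\mathcal D_j$, put

$$
m_Q(v)=\langle v,\theta_Q\rangle,\qquad a_Q(v)=w_Q^2m_Q(v)^2,\qquad \psi_Q=\delta_{y_Q}-I_{j-1}^*\delta_{y_Q}.
$$

We call $a_Q$ the *weight* of $Q$. The measure $\psi_Q$ is supported on $Z_Q$. The dual forms of (2.4) and (2.5) give

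$$
\sum_Qa_Q(v)\le C\|v\|_*^2,\qquad \Big\|\sum_Qc_Q\psi_Q\Big\|_*^2\le C\sum_Qw_Q^2c_Q^2 . \tag{2.6}
$$

Since $I_jI_{j-1}=I_{j-1}$, we also have

$$
\sum_{Q\in\mathcal D_j}m_Q(v)\psi_Q=I_j^*v-I_{j-1}^*v. \tag{2.7}
$$

For $f\in L^2_{\mathbb I}$, write $m_Q(f)$ and $a_Q(f)$ for the quantities belonging to $\mathcal Af$. The numbers $m_Q(f)$ are fixed bounded linear functionals of $f$. They give the output weights of the grid networks

$$
T_jf=\mathcal BI_j^*\mathcal Af=\sum_{Q\in\mathcal D_j,\ y_Q\in U}m_Q(f)\zeta(y_Q)\phi_{\kappa(y_Q)} .
$$

Let $t_J(f)^2=\sum_{j>J}\sum_{Q\in\mathcal D_j}a_Q(f)$. Then $t_J(f)\to0$, and

$$
\|f-T_Jf\|_2\le C\|\mathcal Af-I_J^*\mathcal Af\|_*\le Ct_J(f). \tag{2.8}
$$

Finally, let $E\subset\mathbb R^d$ be finite. Choose $E_0\subset E_1\subset\cdots\subset E$ so that $E_j$ is a maximal subset with mutual distances at least $2^{-j}$. Every point of $E$ is then at distance less than $2^{-j}$ from $E_j$. Let $j(e)$ be the least $j$ with $e\in E_j$. A *pair* $(e,j)$ always has $e\in E_j$. It is *crowded* if $j=0$, or if some $e'\in E$ satisfies

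$$
2^{-j-1}\le|e-e'|\le20s2^{-j}.
$$

**Lemma 2.2.** *There are at most $C\,\#E$ crowded pairs.*

*Proof.* Fix an integer $L$ with $2^L>20s+1$. At most $L\,\#E$ pairs have $j<L$. Let $(e,j)$ be crowded with $j\ge L$, and choose $e''\in E_{j+1}$ with $|e''-e'|<2^{-j-1}$. Then $0<|e-e''|<2^{L-j}$, so $e$ and $e''$ are not both in $E_{j-L}$. Hence one of them, say $z$, has $j-L<j(z)\le j+1$. Given $z$, there are at most $L+1$ possible values of $j$. For each of them, at most $C$ points of $E_j$ lie within $2^{L-j}$ of $z$. □

## 3. The two-sided estimate of the approximation error

For $v\in\mathcal H^*(\mathbb R^d)$ and $Q\in\mathcal D_j$, define the *local moments* $\Lambda_Q=\Lambda_Q^v\in\mathcal P^*$ by

$$
\Lambda_Q(P)=\sum_{Q'\in\mathcal D_j,\ y_{Q'}\in Z_Q}m_{Q'}(v)P(y_{Q'}).
$$

Equip $\mathcal P^*$ with the norm

$$
|\Lambda|_Q^2=w_j^2\sum_{|\alpha|<R}\Lambda\big((2^j(y-y_Q))^\alpha\big)^2,
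$$

where $|\alpha|$ is the order of the multi-index $\alpha$. By (2.6) and the equivalence of norms on $\mathcal P$,

$$
\sum_Q|\Lambda_Q^v|_Q^2\le C\|v\|_*^2,\qquad |\Lambda(P)|\le Cw_Q^{-1}|\Lambda|_Q\max_{Z_Q}|P|. \tag{3.1}
$$

A *segment* is a finite nonempty sequence of cubes, each a child of the preceding one. A *skeleton of depth* $J$ is a finite family $\mathcal S$ of disjoint segments whose union $\mathcal T$ is a union of branches ending at level $J$. For $f\in L^2_{\mathbb I}$ and $v=\mathcal Af$, define

$$
\operatorname{cost}(\mathcal S)=\sum_{Q\notin\mathcal T}a_Q(f)+\sum_{S\in\mathcal S}\ \min_{\Lambda\in\mathcal P^*}\sum_{Q\in S}|\Lambda_Q-\Lambda|_Q^2 . \tag{3.2}
$$

The first sum is the weight off the skeleton. The second measures how far the moments are from being constant on each segment. Let $\rho_n(f)^2$ be the infimum of the cost over skeletons of any depth with at most $n$ segments.

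We now construct centres from such a skeleton. The set $\mathcal T$ has at most $n$ cubes of level $J$. Let $E$ be the set of their nodes, and choose the sets $E_j$ as in Section 2. For $e\in E$ and $j\le J$, let $Q(e,j)$ be the cube of level $j$ on the branch whose last node is $e$. It contains $e$. Each cube equals $Q(e,j)$ for at most $C$ pairs $(e,j)$.

Call a pair $(e,j)$ with $j\le J$ *marked* if one of the following holds:

1. it is crowded;
2. $j=J$;
3. $j<J$, and $Q(e,j)$ and $Q(e,j+1)$ lie in different segments.

In the third case, $Q(e,j+1)$ is the first cube of a segment. Together with Lemma 2.2, this shows that at most $Cn$ pairs are marked. Put

$$
Z=\bigcup_{(e,j)\text{ marked}}Z_{Q(e,j)} .
$$

Then $Z\subset2^{-J}\mathbb Z^d$ and $\#Z\le Cn$. The orthogonal projection $\mathcal N_{\mathcal S}$ of $f$ onto $X(Z)$ is a network with at most $Cn$ neurons.

**Theorem 3.1.** *Let $\phi$ have finite order, let $f\in L^2_{\mathbb I}$, and let $\mathcal S$ be a skeleton. There is a measure $\nu_0$ on $Z$ such that*

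$$
\|f-\mathcal N_{\mathcal S}\|_2^2\le C\|\mathcal Af-\nu_0\|_*^2\le C\operatorname{cost}(\mathcal S).
$$

*If $\phi$ is nonresonant, $\operatorname{cost}(\mathcal S)$ may be replaced by $\sum_{Q\notin\mathcal T}a_Q(f)$.*

*Proof.* The first inequality follows from (A) and (C). By duality, the second follows once we show that

$$
\langle v,g\rangle^2\le C\operatorname{cost}(\mathcal S) \tag{3.3}
$$

whenever $\|g\|_{\mathcal H}\le1$ and $g$ vanishes on $Z$. Fix such a $g$.

We abbreviate the subscript $Q(e,j)$ to $e,j$. Let $P_{e,j}\in\mathcal P$ be a best uniform approximation to $g$ on $Z_{e,j}$. Then $P_{e,j}=0$ for every marked pair. All points of $Z_{e,j}$ lie within $6s2^{-j}$ of $e$. We need two observations.

(i) If $j=j(e)\ge1$, some $e'\in E_{j-1}$ has $2^{-j}\le|e-e'|<2^{1-j}$. Thus both $(e,j)$ and $(e',j-1)$ are crowded. In particular, $(e,j(e))$ is always marked.

(ii) If $Z_{e,j}$ meets $Z_{e',j}$ for another pair $(e',j)$, then $2^{-j}\le|e-e'|\le12s2^{-j}$. Thus $(e,j)$ is crowded, and so is $(e,j-1)$ if $j>j(e)$.

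For $0\le j\le J$, define $g_j\in V_j$ by its values at the nodes of level $j$: take the values of $P_{e,j}$ on $Z_{e,j}$ for $e\in E_j$, and those of $g$ elsewhere. This is consistent by (ii). Put $g_j=I_jg$ for $j>J$, $g_{-1}=0$, and $G_j=g_j-g_{j-1}$. Then $g=\sum_jG_j$ in $\mathcal H$.

We have $[g_j-I_jg]_j^2\le C\sum_{Q\in\mathcal D_j}o_Q(g)^2$, and $[G]_j\le C[G]_{j-1}$ for $G\in V_{j-1}$. Therefore (2.3) and (2.5) give

$$
\sum_jw_j^{-2}[G_j]_j^2\le C. \tag{3.4}
$$

Set $\Gamma_{e,j}=P_{e,j}-P_{e,j-1}$ for $j(e)<j\le J$, and $\Gamma_{e,j(e)}=0$. We claim that

$$
G_j=\Gamma_{e,j}\quad\text{on }Z_{e,j}. \tag{3.5}
$$

For $j=0$, both sides vanish. For $j\ge1$, take $e'=e$ if $j>j(e)$, and otherwise take $e'$ from (i). If $y\in Z_{e,j}$, the value $g_{j-1}(y)$ depends only on nodes of level $j-1$ within $(s-1)2^{1-j}$ of $y$. Their distance from the node of $Q(e',j-1)$ is at most

$$
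\big((s-1)+3s+1+s\big)2^{1-j}=5s2^{1-j}.
$$

So they lie in $Z_{e',j-1}$, and polynomial reproduction gives $g_{j-1}(y)=P_{e',j-1}(y)$. If $e'=e$, this is (3.5). Otherwise both $P_{e,j}$ and $P_{e',j-1}$ vanish by (i), and (3.5) again holds.

By (ii), a block with $\Gamma_{e,j}\ne0$ meets no other block $Z_{e',j}$. It follows from (3.4) and (3.5) that

$$
\sum_{(e,j)}w_j^{-2}\max_{Z_{e,j}}|\Gamma_{e,j}|^2\le C, \tag{3.6}
$$

and that

$$
\langle v,g\rangle=\sum_j{\sum_{Q\in\mathcal D_j}}'m_Q(v)G_j(y_Q)+\sum_{(e,j)}\Lambda_{e,j}(\Gamma_{e,j})=:\Sigma_1+\Sigma_2 .
$$

Here the pairs have $j\le J$, and the prime excludes cubes whose nodes lie in some $Z_{e,j}$.

Every $Q\in\mathcal T\cap\mathcal D_j$ is excluded. Indeed, it contains a point of $E$, so its node is within $(2s+1)2^{-j}$ of the node of some $Q(e,j)$ with $e\in E_j$. Hence (3.4) gives

$$
\Sigma_1^2\le C\sum_{Q\notin\mathcal T}a_Q(f).
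$$

To estimate $\Sigma_2$, fix $e$ and two consecutive marked levels $j_0<j_1$. The cubes $Q(e,j)$ with $j_0<j\le j_1$ lie in a single segment $S$, and

$$
\sum_{j_0<j\le j_1}\Gamma_{e,j}=P_{e,j_1}-P_{e,j_0}=0 .
$$

We may therefore subtract from these $\Lambda_{e,j}$ the functional that attains the minimum for $S$ in (3.2). Such intervals cover all $j$ with $j(e)<j\le J$. By (3.1), (3.6) and the Cauchy–Schwarz inequality, $\Sigma_2^2$ is at most $C$ times the second sum in (3.2). This proves (3.3).

Now let $\phi$ be nonresonant. Fix $e$ and $\alpha$, and let $p_j$ be the coefficient of $(y-e)^\alpha$ in $P_{e,j}$. Then $p_{j(e)}=p_J=0$. Put

$$
x_j=2^{-j|\alpha|}w_j^{-1}p_j,\qquad \xi_j=2^{-j|\alpha|}w_j^{-1}(p_j-p_{j-1}).
$$

We have $|\xi_j|\le Cw_j^{-1}\max_{Z_{e,j}}|\Gamma_{e,j}|$ for $j>j(e)$, and

$$
x_j=\sum_{j(e)<i\le j}2^{(i-j)|\alpha|}\frac{w_i}{w_j}\,\xi_i=-\sum_{j<i\le J}2^{(i-j)|\alpha|}\frac{w_i}{w_j}\,\xi_i .
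$$

Use the first expression if $|\alpha|>\gamma_2$, and the second if $|\alpha|<\gamma_1$. One of these cases always occurs, and by (2.3) the coefficients then decay geometrically in $|i-j|$. Thus $\sum_jx_j^2\le C\sum_j\xi_j^2$. Consequently (3.6) holds with $P_{e,j}$ in place of $\Gamma_{e,j}$.

We may now redefine $g_j$ to be zero on all the blocks $Z_{e,j}$ without losing (3.4). The proof of (3.5) shows that the new $G_j$ vanish on these blocks. So only $\Sigma_1$ remains. □

We turn to the lower bound. Let $\nu$ be a signed measure with finite support $E$, and form the sets $E_j$ for this $E$. Let $\mathcal T(\nu)$ be the set of cubes of level at most $J$ that meet $E$. It is a union of at most $C\,\#E$ branches ending at level $J$, and $m_Q(\nu)=0$ for all other cubes of level at most $J$.

*Attach* each $Q\in\mathcal T(\nu)\cap\mathcal D_j$ to one pair $(e,j)$ for which $e$ is within $2^{-j}$ of an atom in $Q$. At most $C$ cubes are attached to each pair. If $(e,j)$ is not crowded, let $\nu_{e,j}$ be the part of $\nu$ at distance less than $2^{-j-1}$ from $e$. All other atoms are then farther than $20s2^{-j}$ from $e$.

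For $Q\in\mathcal D_j$, the number $\Lambda_Q^\nu(P)$ is the integral against $\nu$ of

$$
\sum_{Q'\in\mathcal D_j,\ y_{Q'}\in Z_Q}P(y_{Q'})\theta_{Q'}(y).
$$

This function equals $P(y)$ when $|y-y_Q|\le4s2^{-j}$, and vanishes when $|y-y_Q|\ge6s2^{-j}$. Suppose that $Q$ is attached to a pair $(e,j)$ that is not crowded, and let $Q^+$ be its parent. The nodes of $Q$ and $Q^+$ are both within $(2s+1)2^{-j}$ of $e$. Hence

$$
\Lambda_Q^\nu(P)=\int P\,d\nu_{e,j}=\Lambda_{Q^+}^\nu(P),\qquad P\in\mathcal P. \tag{3.7}
$$

Divide $\mathcal T(\nu)$ into segments by taking its branches in turn and discarding cubes already used. Cut these segments again just above each cube attached to a crowded pair. By Lemma 2.2, the result is a skeleton $\mathcal S$ with at most $C\,\#E$ segments. By (3.7), $\Lambda_Q^\nu$ is constant on each of them.

Apply this to $\nu=\mathcal A\mathcal N$ with $\mathcal N\in\Phi_{\phi,n}$, so that $\#E\le4n$. Use these constants for $\Lambda$ in (3.2). With $v=\mathcal Af$, inequalities (2.6) and (3.1) yield

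$$
\operatorname{cost}(\mathcal S)\le t_J(f)^2+\sum_Qa_Q(v-\nu)+\sum_Q|\Lambda_Q^{v-\nu}|_Q^2\le t_J(f)^2+C\|f-\mathcal N\|_2^2 . \tag{3.8}
$$

The first sum in (3.2) can be minimized by a simple rule. Choose infinite branches $B_1,B_2,\dots$ successively so that $B_i\setminus(B_1\cup\dots\cup B_{i-1})$ has the greatest possible total weight. Call this weight $\pi_i(f)$. The maxima exist by compactness, since the weights are summable and lie in finitely many trees.

No $n$ branches cover more weight than $B_1,\dots,B_n$. To see this, suppose that a list of $n$ branches starts with $B_1,\dots,B_{i-1}$, whose union is $\mathcal U$. Among its other members, choose $B'$ with the longest common part with $B_i$, and replace it by $B_i$. The set $B_i\setminus(\mathcal U\cup B')$ is gained, and at most $B'\setminus(\mathcal U\cup B_i)$ is lost. By the choice of $B_i$, the covered weight does not decrease, and the assertion follows by induction. Since finitely many branches cover all but an arbitrarily small weight, the least weight outside $n$ branches is $\sum_{i>n}\pi_i(f)$.

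Now let $J\to\infty$ in (3.8), and combine the result with Theorem 3.1. In the nonresonant case, apply that theorem to $B_1,\dots,B_n$, truncated at level $J$ and divided into at most $n$ segments, and again let $J\to\infty$. We obtain the main result of this section.

**Theorem 3.2.** *Let $\phi$ have finite order. There is a constant $C=C(d,\phi)$ such that, for all $f\in L^2_{\mathbb I}$ and $n\ge1$,*

$$
\sigma_{Cn}(f)\le C\rho_n(f),\qquad \rho_{Cn}(f)\le C\sigma_n(f).
$$

*If $\phi$ is nonresonant, then also*

$$
\sigma_{Cn}(f)^2\le C\sum_{i>n}\pi_i(f),\qquad \sum_{i>Cn}\pi_i(f)\le C\sigma_n(f)^2 .
$$

## 4. The algorithm for the weights

A skeleton of least cost gives the best error up to a constant factor. To reduce this factor to $1+\varepsilon$, we add small groups of neurons greedily. This works because every grid measure splits stably into parts of bounded size, however much cancellation there is among its atoms.

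**Lemma 4.1.** *Let $\nu$ be a signed measure on $n$ points of $2^{-J}\mathbb Z^d$. Then $\nu=\sum_{i\le Cn}\nu_i$, where each $\nu_i$ is supported on a set $Z_Q\cup Z_{Q'}$ with $Q,Q'$ of level at most $J$, and*

$$
\sum_i\|\nu_i\|_*^2\le C\|\nu\|_*^2 .
$$

*Proof.* By (2.7), $\nu=I_J^*\nu=\sum_{Q\in\mathcal T(\nu)}m_Q(\nu)\psi_Q$. By (2.6), the stated inequality holds for every way of grouping these terms. It remains to choose the groups. Attach cubes to pairs as in Section 3.

Each cube attached to a crowded pair forms a group by itself. There are at most $Cn$ such cubes, and $\psi_Q$ is supported on $Z_Q$.

Next fix $e$ and a maximal interval $j_0\le j\le j_1$, with $j_1\le J$, of pairs $(e,j)$ that are not crowded. The measure $\nu'=\nu_{e,j}$ is the same throughout this interval. The cubes attached to $(e,j)$ are exactly those of level $j$ that meet the support of $\nu'$. Indeed, $e$ is the only point of $E_j$ in this support, and all other atoms are farther than $20s2^{-j}$ from $e$. For the same reason, these cubes satisfy $m_Q(\nu)=m_Q(\nu')$.

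Put all cubes attached to the interval in one group. By (2.7), its sum is

$$
I_{j_1}^*\nu'-I_{j_0-1}^*\nu' .
$$

This measure is supported on $Z_Q\cup Z_{Q'}$ for any cubes $Q,Q'$ of levels $j_1,j_0-1$ that contain $e$. Each such interval is preceded by a crowded pair, so there are at most $Cn$ intervals. □

We count exact arithmetic operations and comparisons of real numbers. The algorithm uses tables, of polynomial size, that do not depend on the target. They list the grid centres, the inner products of their neurons with one another and with the basis harmonics $Y$ of degree at most $N$, and the numbers $m_Q(Y)$ for those $Y$ in $L^2_{\mathbb I}$. We regard these tables as given.

**Theorem 4.2.** *Let $\phi$ have finite order, or let $\phi(t)=\max(t,0)^k$ with an integer $k\ge1$. There are a constant $C=C(d,\phi)$ and a deterministic algorithm with the following property. Given $n,N\ge1$, $0<\varepsilon\le1$ and the coefficients of $p\in\Pi_N$, it uses at most $(2nN/\varepsilon)^C$ operations and returns a network $\mathcal N$ with at most $Cn/\varepsilon$ neurons such that*

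$$
\|p-\mathcal N\|_2\le(1+\varepsilon)\sigma_n(p).
$$

*If $p$ is the orthogonal projection of $f\in L^2(\mathbb S^d)$ onto $\Pi_N$, then*

$$
\|f-\mathcal N\|_2\le(1+\varepsilon)\sigma_n(f)+3E_N(f).
$$

*Proof.* The second assertion follows from the first, because $\sigma_n(p)\le\sigma_n(f)+E_N(f)$. Assume first that $\phi$ has finite order. By orthogonality we may take $0\ne p\in L^2_{\mathbb I}$. It suffices to obtain the factor $1+C\varepsilon$ and then rescale $\varepsilon$. Write $\sigma=\sigma_n(p)$ and $u=Dp\in\Pi_N$.

*Step 1: the depth.* By Bernstein's inequality, $u$ has constant sign and modulus at least $\|u\|_\infty/2$ on a cap of radius $1/(2N)$. This cap contains $2n+1$ disjoint caps of radius $r=c/(nN)$. For any $\mathcal N'\in\Phi_{\phi,n}$, one of them contains no atom of $D\mathcal N'$. Test $u-D\mathcal N'$ against a smooth nonnegative bump on that cap, with integral at least $cr^d$ and $\mathcal H$-norm at most $Cr^{-R}$. Since $D$ is bounded, this gives

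$$
\sigma\ge c(nN)^{-d-R}\|u\|_2 . \tag{4.1}
$$

We can therefore choose $J$, independently of $p$, so that $2^J\le(2nN/\varepsilon)^C$ and

$$
(N2^{-J}+W_J^{-1})\|u\|_2\le\varepsilon\sigma,\qquad 2^{-\beta_1J}\le\varepsilon . \tag{4.2}
$$

Since $\|G\|_2\le C2^{-jd/2}[G]_j$ for $G\in V_j$, duality shows that

$$
\Big(\sum_{Q\in\mathcal D_j}a_Q(F)\Big)^{1/2}\le CW_j^{-1}\|DF\|_2 \tag{4.3}
$$

whenever $F\in L^2_{\mathbb I}$ and $DF\in L^2$. In particular, $t_J(p)\le C\sigma$.

*Step 2: the first centres.* By (3.8), some skeleton of depth $J$ with at most $Cn$ segments has cost at most $C\sigma^2$. We find a skeleton of least cost among these by dynamic programming. Levels beyond $J$ contribute the same amount to every cost, and trees whose roots miss $U$ may be left empty. So only $O(2^{Jd})$ cubes matter.

For each cube $Q$ and budget $q\le Cn$, record the least contribution from the subtree of $Q$ when $Q$ begins a segment and at most $q$ segments are used there. Work upwards from level $J$. Try each possible last cube of the segment beginning at $Q$. If that cube has level less than $J$, also try each of its children as one through which the skeleton must continue.

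The contribution of this segment is a linear least squares problem. The rest of the subtree consists of at most $2^d(J+1)$ smaller subtrees. Each is either empty of segments or has a segment beginning at its root. The best division of the remaining budget is found by merging their records one at a time, with $O(n^2)$ operations per merge. The roots of the forest are merged in the same way. The total work is polynomial in $2^J$ and $n$.

Construct $Z$ from the resulting skeleton. Theorem 3.1 provides a measure $\nu_0$ on $Z$ with

$$
\#Z\le Cn,\qquad \|\mathcal Ap-\nu_0\|_*\le C\sigma . \tag{4.4}
$$

*Step 3: the remaining centres.* Call $X(Z_Q\cup Z_{Q'})$ a *small space* if $Q$ and $Q'$ have level at most $2J$. There are at most $C2^{4Jd}$ small spaces, each spanned by at most $C$ neurons. Start with $X_0=X(Z)$. Put $X_{i+1}=X_i+Y$, where the small space $Y$ minimizes the distance from $p$ to $X_i+Y$. After $q=\lceil n/\varepsilon\rceil$ steps, return the projection of $p$ onto $X_q$.

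All projections can be computed by Gaussian elimination. The numbers of neurons and operations are therefore as stated. The next two steps estimate the error.

*Step 4: a comparison network.* Choose $\mathcal N'\in\Phi_{\phi,n}$ with $\|p-\mathcal N'\|_2\le(1+\varepsilon)\sigma$. Let $M$ be spherical convolution with the probability density proportional to $b(4^J(1-x\cdot y))$, where $b\ge0$ is a fixed smooth compactly supported function with $b(0)>0$. Its multipliers $\lambda_l$ satisfy

$$
|\lambda_l|\le1,\qquad |1-\lambda_l|\le Cl2^{-J},\qquad |\lambda_l|\le C(1+l2^{-J})^{-R}.
$$

The second bound follows from Bernstein's inequality, and the third from integration by parts with the Laplace–Beltrami operator. Put $F=M\mathcal N'=Mp-M(p-\mathcal N')$. By (2.2), (4.2) and $\|p\|_2\le C\|u\|_2$,

$$
\|p-F\|_2\le(1+C\varepsilon)\sigma,\qquad \|DF\|_2\le\|u\|_2+CW_J\|p-\mathcal N'\|_2\le CW_J\sigma .
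$$

Hence (4.3) gives

$$
\Big(\sum_{Q\in\mathcal D_j}a_Q(F)\Big)^{1/2}\le C2^{-\beta_1(j-J)}\sigma,\qquad j\ge J. \tag{4.5}
$$

By (2.8) and (4.2), the network $F'=T_{2J}F$ satisfies $\|p-F'\|_2\le(1+C\varepsilon)\sigma$.

The support of $\mathcal AF$ lies in at most $4n$ sets of diameter at most $C2^{-J}$. So, at level $j\ge J$, at most $Cn2^{(j-J)d}$ of the numbers $m_Q(F)$ are nonzero. In particular, $\nu=I_J^*\mathcal AF-\nu_0$ is a measure on at most $Cn$ points of $2^{-J}\mathbb Z^d$. By (A), (2.8), (4.4) and (4.5), $\|\nu\|_*\le C\sigma$. Now

$$
F'-\mathcal B\nu_0=\mathcal B\nu+\sum_{J<j\le2J}\ \sum_{Q\in\mathcal D_j}m_Q(F)\mathcal B\psi_Q .
$$

Apply Lemma 4.1 to $\nu$, and (2.6) and (4.5) to the other terms. By the Cauchy–Schwarz inequality, $F'-\mathcal B\nu_0$ is a sum of elements of small spaces whose norms have total at most

$$
C\sqrt n\,\sigma\Big(1+\sum_{j>J}2^{(j-J)(d/2-\beta_1)}\Big)\le C\sqrt n\,\sigma=:L . \tag{4.6}
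$$

*Step 5: the greedy estimate.* Let $r_i$ be the residual of $p$ after projection onto $X_i$. Let $h_i$ be the largest norm of a projection of $r_i$ onto a small space, and put $d_i=\|r_i\|_2^2-\|p-F'\|_2^2$. The residual is orthogonal to $X_i$, which contains $\mathcal B\nu_0$. So (4.6) gives

$$
\|r_i\|_2^2=(r_i,p-F')+(r_i,F'-\mathcal B\nu_0)\le\tfrac12\|r_i\|_2^2+\tfrac12\|p-F'\|_2^2+Lh_i .
$$

Thus $d_i\le2Lh_i$, while the choice in Step 3 ensures that $d_{i+1}\le d_i-h_i^2$. As long as $d_{i+1}>0$, it follows that $1/d_{i+1}\ge1/d_i+1/(4L^2)$. Therefore $d_q\le4L^2/q\le C\varepsilon\sigma^2$, and $\|r_q\|_2\le(1+C\varepsilon)\sigma$. This proves the theorem for $\phi$ of finite order.

Finally, let $\phi(t)=\max(t,0)^k$ and $\tilde\phi(t)=t^k\operatorname{sgn}t$. Let $\mathcal K$ be the finite-dimensional span of the functions $(\omega\cdot x)^k$. The identities

$$
t^k=\phi(t)+(-1)^k\phi(-t),\qquad \tilde\phi(t)=\phi(t)-(-1)^k\phi(-t)
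$$

show that $\Phi_{\phi,n}\subset\Phi_{\tilde\phi,n}+\mathcal K\subset\Phi_{\phi,2n+C}$. By parity, $\mathcal K$ is orthogonal to all networks with activation function $\tilde\phi$. Let $p_0$ be the projection of $p$ onto $\mathcal K$. Apply the algorithm for $\tilde\phi$ to $p-p_0$, and add $p_0$ to its output. The first inclusion gives the error bound, and the second gives the number of neurons. □

## 5. Conclusion

For zonal activation functions of finite order, the least $L^2$ error with free centres can be read from the output weights of linear grid networks, up to constant factors in the error and the width. No smoothness of the target, separation of the centres or bound on the weights is needed. For polynomial targets, with $O(1/\varepsilon)$ times as many neurons, the optimal error can be reached within a factor $1+\varepsilon$ in polynomially many operations. This answers the question of Chen and Cao [5] about algorithms for the weights in this setting.

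The constants and the degree of the polynomial depend on $d$ and $\phi$, and we have not analysed rounding errors. The proofs do not cover the uniform norm or infinitely smooth activation functions.

## Appendix

We prove the boundedness in (A) and Lemma 2.1. Put $\lambda=\min(\gamma_1,R-\beta_2)>0$. By (2.3),

$$
\frac{W_i}{W_j}\min\big(1,2^{(j-i)R}\big)\le C2^{-\lambda|i-j|}. \tag{A.1}
$$

Suppose that an operator $S$ is bounded between the $L^2$ spaces and between the Sobolev spaces of order $R$. Then $\|\Delta_iS\Delta_j\|\le C\min(1,2^{(j-i)R})$. By (A.1) and Young's inequality for sequences, $S$ is bounded between the spaces $\mathcal H$. This applies to the two changes of variables with cutoffs in the definitions of $\mathcal A$ and $\mathcal B$. Taking adjoints proves that $\mathcal A$ and $\mathcal B$ are bounded.

For $G_j\in V_j$, the derivatives of order $m\le R$ have $L^2$ norm at most $C2^{jm-jd/2}[G_j]_j$. Hence (A.1) gives

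$$
W_i\|\Delta_iG_j\|_2\le C2^{-\lambda|i-j|}w_j^{-1}[G_j]_j,
$$

and Young's inequality proves (2.4).

Let $h\in L^2(\mathbb R^d)$ have frequencies in $|\xi|\le2^{i+1}$. Apply the Sobolev inequality on each cell of a grid of side $2^{-\max(i,j)}$, and sum over the cells. This gives

$$
\sum_{Q\in\mathcal D_j}\ \sup_{|y-y_Q|\le5s2^{-j}}|h(y)|^2\le C2^{d\max(i,j)}\|h\|_2^2 . \tag{A.2}
$$

For $i>j$, use (A.2) with $h=\Delta_ig$. For $i\le j$, use Taylor's formula and apply (A.2) to the derivatives of $\Delta_ig$ of order $R$, which gains a factor $2^{(i-j)R}$ in the norm. In both cases (2.3) yields

$$
w_j^{-1}\Big(\sum_{Q\in\mathcal D_j}o_Q(\Delta_ig)^2\Big)^{1/2}\le C2^{-\lambda|i-j|}W_i\|\Delta_ig\|_2 .
$$

Since $o_Q$ is a continuous seminorm on $\mathcal H$, Young's inequality bounds the first sum in (2.5).

For $Q\in\mathcal D_j$ with $j\ge1$, polynomial reproduction gives $|(g-I_{j-1}g)(y_Q)|\le Co_Q(g)$. For $j=0$, (A.2) gives

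$$
[g]_0\le C\sum_i2^{id/2}\|\Delta_ig\|_2\le C\|g\|_{\mathcal H}.
$$

These estimates bound the second sum in (2.5). By (2.4) and (2.5), $I_jg$ converges in $\mathcal H$. The limit is continuous and agrees with $g$ at all dyadic points, so it equals $g$. □
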